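\documentclass[aps,floats]{revtex4}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\begin{document}

\title{Multifractality of eigenstates with independent site disorder: \\
a lower bound for three classes of matrix models and a solvable frozen phase}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For the L\'evy version of the Generalized-Rosenzweig-Porter model, with $1<\mu<2$ and $1/\mu<a<1$, the Wigner-Weisskopf approximation predicts eigenstates of typical weight $N^{-2a}$ whose fractal dimensions $D(q)$ vanish for $q\geq\mu/2$. We study how much of this frozen spectrum can exist in models with independent site disorder. For the exponents $\tau(q)=(q-1)D(q)$ of the disorder-averaged moments, whenever they exist, we prove $\tau(q)-\tau(1-q)\geq 2q-1$ for $0<q<1/2$. This is one half of the Mirlin-Fyodorov symmetry. It holds for every unitary matrix multiplied by independent uniform phases, and for Anderson models of bounded connectivity with, for instance, Gaussian or Cauchy energies. For arbitrary hopping, it holds in the bulk of a bounded on-site density wherever $f(\alpha)>1-\delta$, if only a fraction $N^{-\delta}$ of the self-energies are large. In these three classes, the predicted branch $q<1/2$ forces $D(q)\geq 2(1-a)$ for $1/2<q<1$, so the complete prediction is impossible. Conversely, a solvable complex Hermitian model with Cauchy energies has exactly the predicted $D(q)$ for all $q\geq1/2$, and its typical bulk eigenstates form a Cizeau-Bouchaud mixed phase. For random phases, the inequality is the only constraint on normalized concave functions $\tau$ on $[0,1]$ with slopes between $0$ and $2$.
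\end{abstract}

\maketitle

\section{Introduction}

Eigenstates that are neither localized nor ergodic are hard to control in interacting systems, and random matrices have become the standard place to test ideas about them. The reference example is the Generalized-Rosenzweig-Porter (GRP) model \cite{kkca}, where off-diagonal elements of order $N^{-a}$ perturb a random diagonal matrix. For $1/2<a<1$, its eigenstates have the typical weight $N^{-2a}$ and the fractal dimension $2(1-a)$. This phase is now well understood mathematically \cite{sw,benigni,ceh,fss}.

Monthus \cite{monthus} introduced a version with heavy-tailed off-diagonal elements of index $1<\mu<2$, and treated it by the Wigner-Weisskopf approximation. The outcome is a frozen spectrum: the typical weight is still $N^{-2a}$, but $D(q)=0$ for $q\geq\mu/2$. This would realize the mixed phase of Cizeau and Bouchaud \cite{cb}, in which the $\ell^1$ norm of an eigenvector diverges while its inverse participation ratio stays finite. Cavity calculations and numerics have since contradicted the prediction for independent, identically distributed elements \cite{bt,kk}. These arguments are not rigorous, and they leave open whether correlated or deterministic hopping could produce the same spectrum.

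Small and large weights are also related by the symmetry $\tau(q)-\tau(1-q)=2q-1$ of Mirlin, Fyodorov, Mildenberger and Evers \cite{mfme}. It was derived within the non-linear $\sigma$-model and extended to critical points by universality. It cannot be used as a test for an arbitrary ensemble, because it fails in localized phases and in other examples \cite{bilen}.

Our goal is to show that one half of this symmetry is a theorem under broad microscopic assumptions, and to find out how sharp it is. To our knowledge, no such inequality was available for general hopping. In the three classes defined below, it is a lower bound on fractal dimensions that excludes the spectrum of \cite{monthus}. The mixed phase itself is not excluded, and we construct it.

Several ingredients are classical. The exchange of an on-site variable for the energy is the spectral averaging of Simon and Wolff \cite{simonwolff}; its $\sigma$-model counterpart relates delay times to weights \cite{of}. The role of a uniform phase in the symmetry was recognized in \cite{fs}. Turning small amplitudes into resonances by varying one site is the idea of resonant delocalization \cite{aw}.

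Section \ref{sec_model} defines the three classes. Section \ref{sec_herm} proves the bound for the two Hermitian classes, and section \ref{sec_unit} proves it for random phases with an explicit constant. Section \ref{sec_levy} applies it to the L\'evy-GRP spectrum. The solvable model is described in section \ref{sec_solv} and is used in section \ref{sec_all} to prove a converse. Section \ref{sec_concl} concludes.

\section{Models and notations}
\label{sec_model}

The weights of the normalized eigenvectors are denoted by $w_n(k)=|\psi_n(k)|^2$, and the disorder average by $\E$. Constants $c,C$ may depend on $q$ and on the fixed parameters, but not on $N$. The symbol $\asymp$ means equality up to such constants.

\subsection{Hermitian models}

We consider $N\times N$ matrices
\begin{equation}
H=A+{\rm diag}(V_1,\dots,V_N),
\end{equation}
where the $V_k$ are independent with a density $\rho\leq\rho_+$. The matrix $A$ is real symmetric or complex Hermitian. It may be deterministic or have any law, provided it is independent of the $V_k$. The spectrum is almost surely simple, since the discriminant is a non-zero polynomial in the $V_k$.

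We keep the eigenvalues in an interval $I$ of length $|I|\geq1/N$, contained in a fixed compact interval $I_0$. Thus $I$ may shrink with $N$. Let $H^{(k)}$ be the matrix without the site $k$, and let $h_k$ be the $k$-th column of $A$ without its diagonal element. The self-energy at real energy $E$,
\begin{equation}
\Sigma_k(E)=-A_{kk}+h_k^\dagger(H^{(k)}-E)^{-1}h_k ,
\end{equation}
does not depend on $V_k$. We write $\langle\cdots\rangle$ for the average over the disorder, a uniform site $k$ and a uniform energy $E\in I$. For $\kappa>0$, the fraction of large self-energies is
\begin{equation}
\epsilon_N=\langle {\bf 1}(|\Sigma_k(E)|>\kappa)\rangle .
\end{equation}

{\it Weak-coupling class.} For some fixed $\kappa$, one has $\rho\geq\rho_->0$ on the $\kappa$-neighborhood of $I_0$, and $\epsilon_N\leq N^{-\delta+o(1)}$ with $0<\delta\leq1$.

{\it Bounded-connectivity class.} Each row of $A$ has at most $d$ non-zero off-diagonal elements, and $|A_{jk}|\leq B$, with $d,B$ fixed. The density $\rho$ is continuous and positive, with $\rho(x)\leq C/(1+x^2)$. This includes the Anderson model with Gaussian or Cauchy energies, in any dimension and on regular graphs.

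\subsection{Unitary models}

{\it Random-phase class.} Here
\begin{equation}
U={\rm diag}(e^{i\theta_1},\dots,e^{i\theta_N})\,U_0 ,
\end{equation}
where the phases are independent and uniform, and $U_0$ is any unitary matrix independent of them. Network models and random Floquet operators are often of this form. All the eigenstates are kept.

\subsection{Multifractal exponents}

For $q>0$, the averaged moments and their rescaled versions are
\begin{equation}
Y_q=\frac{1}{N|I|}\,\E\sum_{n:E_n\in I}\sum_k w_n(k)^q ,\qquad m_q=N^{q-1}Y_q .
\label{defY}
\end{equation}
In the unitary case, the factor $|I|$ and the restriction on $n$ are omitted. Whenever a general statement mentions exponents, we assume that the limit
\begin{equation}
\tau(q)=-\lim_{N\to\infty}\frac{\ln Y_q}{\ln N}=(q-1)D(q)
\end{equation}
exists for $0<q\leq1$. It is non-decreasing, and concave by H\"older's inequality. Then $m_q=N^{-\Delta_q+o(1)}$ with $\Delta_q=\tau(q)+1-q$. The value of the singularity spectrum $f(\alpha)$ selected by the moment $q$ is
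\begin{equation}
f_q=q\tau'(q^+)-\tau(q).
\end{equation}

\subsection{The Wigner-Weisskopf prediction}

In the L\'evy-GRP model, $A_{kk}=0$ and $A_{jk}=N^{-a}v_{jk}$, where $\Prob(|v_{jk}|>x)=x^{-\mu}$ for $x\geq1$. Throughout the paper, $1<\mu<2$ and $1/\mu<a<1$. The three branches obtained in \cite{monthus} can be written as
\begin{equation}
\tau_{WW}(q)=\min\left(2aq-1,\ \alpha_*q-f_*,\ 0\right),\qquad
\alpha_*=\frac{2(1-a)}{\mu-1},\qquad f_*=\frac{\mu\alpha_*}{2}.
\label{tauWW}
\end{equation}
They meet at $q=1/2$ and $q=\mu/2$. We will use $0<\alpha_*<2a$, $f_*<\min(1,\alpha_*)$ and $f_*-\alpha_*/2=1-a$.

\section{Lower bound for Hermitian models}
\label{sec_herm}

\subsection{Physical picture and statement}

Suppose that the eigenstates near $E$ have weight $w$ on a site $k$ which is far from resonance. If $V_k$ is moved to $E$, the site hybridizes with about $N^2w$ of them. Small weights $N^{-\alpha}$ therefore imply large weights $N^{-(2-\alpha)}$. The argument fails only if the resonant value $E+\Sigma_k$ is not a likely value of $V_k$.

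\begin{theorem}
\label{th_herm}
Let $0<q<1/2$ and let $N$ be large.

(a) If $\rho\geq\rho_->0$ on the $\kappa$-neighborhood of $I_0$, then for every $A$ and every $s\in(q,1]$
\begin{equation}
m_q\leq C\ln N\left[m_{1-q}+\left(\epsilon_N+\frac1N\right)^{1-q/s}m_s^{q/s}\right],
\label{ineqa}
\end{equation}
where $C$ does not depend on $A$.

(b) In the bounded-connectivity class, $m_q\leq C(\ln N)\,m_{1-q}$.
\end{theorem}

We use two known facts. The first is the generalized Minami estimate \cite{cgk}: for any fixed Hermitian $A$, any interval $J$ and any integer $r\geq1$,
\begin{equation}
\Prob(J\text{ contains at least $r$ eigenvalues})\leq\frac{(\pi\rho_+N|J|)^r}{r!}.
\label{minami}
\end{equation}
The second is Boole's identity \cite{awbook}: for a Hermitian matrix $M$, a vector $h$ and $y>0$,
\begin{equation}
{\rm Leb}\{t\in\mathbb R:\ |h^\dagger(M-t)^{-1}h|>y\}=\frac{2\|h\|^2}{y}.
\label{boole}
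\end{equation}

\subsection{Large weights}

Let $\psi^{[k]}$ be the vector equal to $1$ at $k$ and to $-(H^{(k)}-E)^{-1}h_k$ elsewhere, and let $w^{[k]}$ be its normalized weights. Its squared norm $L_k=1+\Sigma_k'(E)\geq1$ does not depend on $V_k$. The Schur formula reads
\begin{equation}
\sum_n\frac{w_n(k)}{E_n-E}=\frac{1}{V_k-E-\Sigma_k(E)} .
\label{schur}
\end{equation}
The eigenvalues with $w_n(k)>0$ are thus the solutions of $V_k=E+\Sigma_k(E)$. Except for finitely many values of $V_k$, they are not eigenvalues of $H^{(k)}$, so the eigenvector is proportional to $\psi^{[k]}$ and $w_n(k)=1/L_k$. The change of variables $dV_k=L_k\,dE$ gives, for any $F\geq0$,
\begin{equation}
\E\sum_{E_n\in I}w_n(k)F(w_n)=\int_IdE\ \E\left[\rho(E+\Sigma_k)F(w^{[k]})\right].
\label{avherm}
\end{equation}
In particular, for $0\leq q<1$,
\begin{equation}
Y_{1-q}=\langle\rho(E+\Sigma_k)L_k^q\rangle .
\label{large}
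\end{equation}

The derivative of Eq. \ref{schur} is
\begin{equation}
K_k(E)\equiv\sum_n\frac{w_n(k)}{(E_n-E)^2}=\frac{L_k}{(V_k-E-\Sigma_k)^2}.
\label{defK}
\end{equation}
Since $2q<1$, one has $\sup_x\E|V_k-x|^{-2q}\leq C$. Put $\chi={\bf 1}(|\Sigma_k|\leq\kappa)$. Averaging first over $V_k$ and then using Eq. \ref{large}, we obtain
\begin{equation}
\langle K_k^q\rangle\leq C\langle L_k^q\rangle,\qquad
\langle\chi K_k^q\rangle\leq C\langle\chi L_k^q\rangle\leq\frac{C}{\rho_-}Y_{1-q}.
\label{KL}
\end{equation}

\subsection{Small weights and proof of part (a)}

Divide $I$ into $\lfloor N|I|\rfloor$ equal cells $J$, whose lengths lie in $[1/N,2/N]$. We split the pairs $(n,k)$ of Eq. \ref{defY} into three groups according to the cell containing $E_n$. Numbers of pairs are averaged and divided by $N|I|$, as in Eq. \ref{defY}.

(i) The cell contains more than $\ln N$ eigenvalues. By Eq. \ref{minami}, this has probability at most $N^{-2}$ for large $N$. A cell carries at most $N^2$ pairs, so the normalized number of such pairs is at most $1$.

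(ii) The cell is not of type (i), and $|\Sigma_k|>\kappa$ on more than half of it. For a given $k$, there are at most $2N\int_I(1-\chi)dE$ such cells. The normalized number of such pairs is therefore at most $2N\epsilon_N\ln N$.

(iii) In the remaining case, we use $w_n(k)\leq(2/N)^2K_k(E)$, valid for all $E,E_n\in J$ by Eq. \ref{defK}. Averaging over the part of $J$ where $\chi=1$, whose length is at least $1/(2N)$, gives
\begin{equation}
\sum_{E_n\in J}w_n(k)^q\leq4(\ln N)N^{1-2q}\int_J\chi K_k^q\,dE .
\label{cell}
\end{equation}
By Eq. \ref{KL}, this group contributes at most $C(\ln N)N^{1-2q}Y_{1-q}$ to $Y_q$.

By H\"older's inequality, the groups (i) and (ii) together contribute at most
\begin{equation}
(1+2N\epsilon_N\ln N)^{1-q/s}\,Y_s^{q/s}.
\end{equation}
Adding the two contributions and multiplying by $N^{q-1}$ proves Eq. \ref{ineqa}.

\subsection{Bounded connectivity and proof of part (b)}

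Here we show that large self-energies cannot dominate: for a large enough fixed $\kappa$,
\begin{equation}
\langle L_k^q\rangle\leq2\langle\chi L_k^q\rangle .
\label{decouple}
\end{equation}
The argument is a decoupling estimate of the type used in \cite{am,ess}. Fix $k$, $E$, $A$ and all the $V_l$ except those of the $z\leq d$ neighbors of $k$. Until Eq. \ref{decouple} is established, averages concern only these $z$ variables, and null sets of the fixed data are ignored. The case $z=0$ is trivial for $\kappa>B$.

Write $V_l=\tan x_l$. The angles $x_l$ have a bounded density on $(-\pi/2,\pi/2)$. Let $\Phi$ be a non-zero vector-valued function that is linear in each pair $(\cos x_l,\sin x_l)$. Then
\begin{equation}
\E\|\Phi\|^{-t}\leq C_t\,(\max\|\Phi\|)^{-t}\qquad\text{for }0<t<1 .
\label{multilin}
\end{equation}
To see this, let $x^0$ be a maximizer. Replace $\Phi$ by the real part of its component along $\Phi(x^0)$, which has the same maximum and a smaller modulus. As a function of $x_1$, it is a multiple of a shifted cosine. The average of $|\Phi|^{-t}$ over $x_1$ is thus at most $C(\max_{x_1}|\Phi|)^{-t}\leq C|\Phi(x_1^0,x_2,\dots)|^{-t}$. Repeating this for each variable proves Eq. \ref{multilin}.

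By Cramer's rule, both $\Phi_0=\det(H^{(k)}-E)\prod_l\cos x_l$ and $\Phi_1=\Phi_0\,\psi^{[k]}$ are of this form, and $\sqrt{L_k}=\|\Phi_1\|/|\Phi_0|$. With $\lambda=\max\|\Phi_1\|/\max|\Phi_0|$, Eq. \ref{multilin} gives $\E L_k^{\pm t/2}\leq C_t\lambda^{\pm t}$. Hence $\E L_k^q\geq1/\E L_k^{-q}\geq c\lambda^{2q}$. For a fixed $t\in(2q,1)$, H\"older's inequality then yields
\begin{equation}
\E[(1-\chi)L_k^q]\leq C\,\Prob(|\Sigma_k|>\kappa)^{1-2q/t}\ \E L_k^q .
\label{revholder}
\end{equation}

By the Schur formula, $\Sigma_k+A_{kk}=h_k^\dagger({\rm diag}(V_l)-M)^{-1}h_k$, where $h_k$ is restricted to the neighbors and $M$ is a fixed $z\times z$ Hermitian matrix. Applying Eq. \ref{boole} to a common shift of the $z$ energies gives, for every $T>0$,
\begin{equation}
\Prob(|\Sigma_k|>\kappa)\leq d\,\Prob(|V_1|>T)+\rho_+^z(4T)^{z-1}\frac{2dB^2}{\kappa-B}.
\end{equation}
Choosing first $T$ and then $\kappa$ makes both this probability and the prefactor in Eq. \ref{revholder} smaller than $1/2$, uniformly in the fixed data. This proves Eq. \ref{decouple}.

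Since $\rho$ is positive and continuous, it has a lower bound $\rho_->0$ for this $\kappa$. Now Eq. \ref{cell} without the factor $\chi$ holds for every cell that is not of type (i). Using $L_k\geq1$ and Eqs. \ref{KL} and \ref{decouple}, we get
\begin{equation}
Y_q\leq1+C(\ln N)N^{1-2q}\langle L_k^q\rangle\leq C'(\ln N)N^{1-2q}Y_{1-q},
\end{equation}
which is part (b).

In both Hermitian classes, Eq. \ref{large} at $q=0$ gives $Y_1\asymp1$, so that $\tau(1)=0$.

\section{Lower bound for random phases}
\label{sec_unit}

\subsection{Statement}

A uniform phase can always be tuned to resonance, so no condition on $U_0$ is needed. An argument involving two sites also removes the logarithm. Define the mean entropy and the typical weight by
\begin{equation}
S=-\frac1N\E\sum_{n,k}w_n(k)\ln w_n(k),\qquad\ln w_{typ}=\frac1{N^2}\E\sum_{n,k}\ln w_n(k).
\end{equation}

\begin{theorem}
\label{th_unit}
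In the random-phase class, for every $N$, every $U_0$ and $0<q<1/2$,
\begin{equation}
m_q\leq(1-2q)^{-(1-2q)}\,m_{1-q}\leq e^{1/e}\,m_{1-q}.
\label{inequnit}
\end{equation}
Moreover
\begin{equation}
S\geq\ln(N^2w_{typ})-2 .
\label{entropy}
\end{equation}
\end{theorem}

For the cyclic shift $U_0$, all weights equal $1/N$, so $m_q=1$ and $S=\ln(N^2w_{typ})$. Only the numerical constants could therefore be improved. To prove Eq. \ref{inequnit}, we may take $U_0$ deterministic.

\subsection{Averaging over one phase}

Fix all the phases except $\theta_k$. Let $\psi,\psi'$ be eigenvectors with eigenvalues $e^{iE},e^{iE'}$ for two values $\theta_k,\theta_k'$. The relation $(U_0\psi)^\dagger U_0\psi'=\psi^\dagger\psi'$ becomes
\begin{equation}
\left(e^{-i(E'-E)}-1\right)\psi^\dagger\psi'=\left(e^{-i(\theta'_k-\theta_k)}-1\right)\overline{\psi(k)}\psi'(k).
\label{twovalues}
\end{equation}
For a given $E$, at most one value of $\theta_k$ thus admits an eigenvector with $\psi(k)\neq0$. The minor $U^{(k)}$ does not depend on $\theta_k$. So almost surely none of its eigenvalues is an eigenvalue of $U$ with such an eigenvector.

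This also shows that the spectrum is almost surely simple. Indeed, a multiple eigenvalue would have, for some $k$, one eigenvector with $\psi(k)\neq0$ and another with $\psi(k)=0$. The latter is an eigenvector of $U^{(k)}$.

When $e^{iE}$ is not an eigenvalue of $U^{(k)}$, the eigenvalue equations at the sites $l\neq k$ have a unique solution with $\psi(k)=1$. Unitarity gives $|(U_0\psi)(k)|=1$, so the remaining equation holds for exactly one $\theta_k(E)$. Eq. \ref{twovalues} gives $d\theta_k/dE=\|\psi\|^2$. We change variables from $\theta_k$ to $E$, and absorb $E$ into the other uniform phases. For any $F\geq0$, the result is
\begin{equation}
\E\sum_nw_n(k)F(w_n)=\E\,F(w^{[k]}),
\label{avunit}
\end{equation}
where $w^{[k]}$ now denotes the weights of the solution $\psi^{[k]}$ at $E=0$. Inserting $\sum_jw_n(j)=1$ in the first formula below, and applying Eq. \ref{avunit} directly in the second, we find for $0<s<1$
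\begin{equation}
NY_s=\sum_{j,k}\E\,w^{[j]}(k)^s ,\qquad NY_{1-q}=\sum_k\E\,w^{[k]}(k)^{-q}.
\label{tworep}
\end{equation}

\subsection{Reduction to two sites}

We write the Poisson kernel as
\begin{equation}
P_R(\theta)=\frac{R}{\cos^2(\theta/2)+R^2\sin^2(\theta/2)},\qquad F_s(R)=\int_{-\pi}^{\pi}\frac{d\theta}{2\pi}P_R(\theta)^s .
\end{equation}
For $R\geq1$, its maximum is $R$. We need the two properties
\begin{equation}
F_q(R)=F_{1-q}(R),\qquad F_q(R)\leq\frac{R^{-q}}{1-2q}.
\label{Fprop}
\end{equation}
For the first, substitute $\tan(\varphi/2)=R\tan(\theta/2)$. Then $d\varphi=P_R(\theta)d\theta$ and $1/P_R(\theta)=P_R(\varphi+\pi)$. The second follows from $P_R(\theta)\leq R^{-1}(\pi/\theta)^2$.

Fix $j\neq k$ and the other $N-2$ phases. For almost all such phases, the equations $\psi(l)=e^{i\theta_l}(U_0\psi)(l)$ at $l\neq j,k$ determine $\psi=xu+yu'$ linearly from $x=\psi(j)$ and $y=\psi(k)$. Indeed, their determinant is a polynomial in the $e^{i\theta_l}$ with constant term $1$. The map from $(x,y)$ to $((U_0\psi)(j),(U_0\psi)(k))$ preserves the norm, so it is a $2\times2$ unitary matrix $T$.

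If $T_{21}=0$, then $w^{[j]}(k)=0$ almost surely, and we drop this case from all the sums. Otherwise, the equation at $k$ gives
\begin{equation}
w^{[j]}(k)=\frac{|T_{21}|^2}{\|(e^{-i\theta_k}-T_{22})u+T_{21}u'\|^2}=c_{jk}\,P_{R_{jk}}(\theta_k-\varphi_{jk}).
\label{lorentz2}
\end{equation}
The last form holds because the denominator is a strictly positive trigonometric polynomial of degree at most one. The parameters $c_{jk}>0$, $R_{jk}\geq1$ and $\varphi_{jk}$ depend on neither $\theta_j$ nor $\theta_k$.

For any $\theta_j$, the vector $\psi^{[k]}$ satisfies the equation at $k$ for some value of $\theta_k$. It does not vanish at $j$, since $|T_{12}|=|T_{21}|\neq0$. It is therefore proportional to $\psi^{[j]}$ at that value of $\theta_k$, and Eq. \ref{lorentz2} implies
\begin{equation}
w^{[k]}(k)\leq c_{jk}R_{jk}.
\label{peak}
\end{equation}
For $j=k$ we set $c_{kk}=w^{[k]}(k)$ and $R_{kk}=1$. The last form of Eq. \ref{lorentz2} and Eq. \ref{peak} then remain true.

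\subsection{Proof of Theorem \ref{th_unit}}

Omit the indices of $c_{jk}$ and write $F=F_q(R_{jk})=F_{1-q}(R_{jk})$. Eqs. \ref{tworep}--\ref{peak} give
\begin{equation}
\sum_{j,k}\E\,c^qF=NY_q,\qquad\sum_{j,k}\E\,c^{1-q}F=NY_{1-q},\qquad\sum_{j,k}\E\,c^{-q}F\leq\frac{N}{1-2q}\,NY_{1-q}.
\end{equation}
Since $c^qF=(c^{1-q}F)^{2q}(c^{-q}F)^{1-2q}$, H\"older's inequality yields
\begin{equation}
Y_q\leq\left(\frac{N}{1-2q}\right)^{1-2q}Y_{1-q}.
\end{equation}
This is Eq. \ref{inequnit}, because $x^{-x}\leq e^{1/e}$.

For Eq. \ref{entropy} we may assume $w_{typ}>0$. Jensen's inequality gives $\ln m_q\geq q\ln(Nw_{typ})$. As $q\to0$ at fixed $N$, one has $\ln m_{1-q}=q(S-\ln N)+o(q)$ and $-(1-2q)\ln(1-2q)=2q+o(q)$. Taking the logarithm of Eq. \ref{inequnit} and dividing by $q$ completes the proof.

\section{Consequences for the L\'evy-GRP spectrum}
\label{sec_levy}

\subsection{Inequality between exponents}

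\begin{corollary}
\label{cor_exp}
In the random-phase and bounded-connectivity classes,
\begin{equation}
\tau(q)-\tau(1-q)\geq2q-1,\qquad\text{i.e.}\qquad\Delta_q\geq\Delta_{1-q},
\label{main}
\end{equation}
for all $0<q<1/2$. In the weak-coupling class, this holds for every $0<q<1/2$ such that $f_q>1-\delta$. In all three classes, $\tau(0^+)=-1$ implies $\tau'(0^+)+D(1^-)\geq2$.
\end{corollary}

The first statement follows from Theorems \ref{th_herm}(b) and \ref{th_unit}. In the weak-coupling class, Eq. \ref{ineqa} gives
\begin{equation}
\Delta_q\geq\min\left(\Delta_{1-q},\ \delta\left(1-\frac qs\right)+\frac qs\Delta_s\right).
\end{equation}
The second entry exceeds $\Delta_q$ exactly when $\delta+q\frac{\Delta_s-\Delta_q}{s-q}-\Delta_q>0$. As $s\downarrow q$, this quantity tends to $\delta+f_q-1$. If the limit is positive, Eq. \ref{main} follows. Finally, if $\tau(0^+)=-1$, then $f_q\geq-\tau(q)\to1$ as $q\to0$. Eq. \ref{main} thus holds for small $q$, and its first order in $q$ is the last statement.

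\subsection{The predicted branches are incompatible}

\begin{corollary}
\label{cor_levy}
In any of the three classes, if $\tau(q)=2aq-1$ for $0<q<1/2$, then
\begin{equation}
D(p)\geq2(1-a)\qquad\text{for all }1/2<p<1 .
\label{lower}
\end{equation}
In particular $\tau\neq\tau_{WW}$.
\end{corollary}

Indeed $f_q=1$ on this branch, so Eq. \ref{main} applies and gives $\tau(1-q)\leq-2(1-a)q$. The spectrum of the ordinary GRP model \cite{kkca} saturates Eq. \ref{lower}.

The L\'evy-GRP model belongs to the weak-coupling class for any fixed window $I$ on whose neighborhood the bounded density $\rho$ is bounded below. This remains true under arbitrary correlations among the off-diagonal elements. To check it, use Eq. \ref{boole} and the subadditivity of $\min(1,\cdot)$:
\begin{equation}
\epsilon_N\leq\frac1N\sum_k\E\min\left(1,\frac{2\|h_k\|^2}{\kappa|I|}\right)\leq\frac CN\sum_{j\neq k}\E\min(1,|A_{jk}|^2)\leq\frac{2C}{2-\mu}N^{1-a\mu}.
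\end{equation}
Only the marginal laws enter, and $\delta=a\mu-1>0$.

\subsection{Bound on frozen phases}

\begin{corollary}
\label{cor_frozen}
In the random-phase and bounded-connectivity classes, $D(\mu/2)=0$ implies $D(1/2)\leq\mu-1$.
\end{corollary}

The hypothesis means $\Delta_{\mu/2}=1-\mu/2$. Eq. \ref{main} gives $\Delta_{1-\mu/2}\geq1-\mu/2$, so concavity gives $\Delta_{1/2}\geq1-\mu/2$. The claim follows from $D(1/2)=1-2\Delta_{1/2}$.

The prediction has $D(1/2)=2(1-a)$. In these two classes, even its part $q\geq1/2$ therefore requires $\alpha_*\leq1$, i.e. $a\geq(3-\mu)/2$.

\section{A solvable model with a frozen delocalized phase}
\label{sec_solv}

\subsection{Exact Lorentzian weights}

Given widths $\gamma_j>0$, consider the deterministic Hermitian matrix and the unitary matrix
\begin{equation}
A_{jk}=i\sqrt{\gamma_j\gamma_k}\ {\rm sgn}(k-j),\qquad U_0=(1+iA)(1-iA)^{-1}.
\label{cascade}
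\end{equation}
We call them a cascade, since $A$ is the coupling of cascaded quantum systems \cite{cascade}. For equal widths, it is the imaginary hopping of the Russian doll model \cite{lrs}, whose disordered version was studied in \cite{mgk}. The solvability of such matrices is not new. What matters here is the freedom to choose the widths.

For a vector $\psi$, put $\phi_j=\sum_{k>j}\sqrt{\gamma_k}\psi(k)-\sum_{k\leq j}\sqrt{\gamma_k}\psi(k)$. Then $\phi_N=-\phi_0$, and
\begin{equation}
(A\psi)(j)+i\gamma_j\psi(j)=i\sqrt{\gamma_j}\,\phi_{j-1},\qquad(A\psi)(j)-i\gamma_j\psi(j)=i\sqrt{\gamma_j}\,\phi_j .
\label{current}
\end{equation}
Suppose that $\psi(j)=c_j\xi_j$ and $(A\psi)(j)=-s_j\xi_j$ with real $c_j,s_j$. The two left-hand sides then have the same modulus, so $|\phi_j|$ does not depend on $j$, and
\begin{equation}
|\xi_j|^2=|\phi_0|^2\frac{\gamma_j}{s_j^2+\gamma_j^2c_j^2}.
\end{equation}
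An eigenvector of $H$ is of this form with $c_j=1$ and $s_j=V_j-E$. For $U$, write the eigenvector as $(1-iA)\psi$. The eigenvalue equation gives the same form with $c_j=\cos\frac{\theta_j-E}2$ and $s_j=\sin\frac{\theta_j-E}2$, and the components of the eigenvector have moduli $|\xi_j|$. Every eigenvector therefore has the weights
\begin{equation}
w(j)=\frac{X_j}{Z},\qquad Z=\sum_jX_j,\qquad
X_j=\begin{cases}\dfrac{\gamma_j}{(V_j-E)^2+\gamma_j^2}&\text{for }H,\\[3mm]P_{1/\gamma_j}(\theta_j-E)&\text{for }U.\end{cases}
\label{exact}
\end{equation}
The Lorentzian shape of the Wigner-Weisskopf theory is exact here.

\subsection{Moments}

From now on $\gamma_1=1$. In the Hermitian case we take $\rho(x)=1/[\pi(1+x^2)]$ and $I=[-1,1]$. We write $\hat q=\min(q,1-q)$.

\begin{lemma}
\label{lem_mom}
Let $N\geq4$ and let all $\gamma_j\geq1/N$. Assume $\gamma_j\leq1$ for at least $N/2$ of the sites $j\geq2$ in the Hermitian case, and for all sites in the unitary case. Then for $0<q<1$ with $q\neq1/2$,
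\begin{equation}
m_q\asymp\frac1N\sum_{j:\gamma_j\leq1}\gamma_j^{\hat q}+\frac1N\sum_{j:\gamma_j>1}\gamma_j^{-q},
\label{moments}
\end{equation}
with constants depending only on $q$.
\end{lemma}

Apply Eq. \ref{avherm} or Eq. \ref{avunit} at the site $1$ to the function $F(w)/w(1)$. In the unitary case $X_1=1$. In the Hermitian case $X_1=1/(1+\Sigma_1^2)$, so that $\rho(E+\Sigma_1)/X_1\asymp1$. In both cases, for $F\geq0$ and a sum over the retained eigenstates,
\begin{equation}
\frac1N\E\sum_nF(w_n)\asymp\E\left[\frac ZN\,F\!\left(\frac XZ\right)\right].
\label{biased}
\end{equation}
On the right, the energy is averaged over $I$ for $H$ and equals $0$ for $U$. At fixed energy, $X_2,\dots,X_N$ are independent and $0<X_1\leq1$.

For $j\geq2$, one has $X_j\leq N$. The mean of $X_j$ is $1$ in the unitary case, and $(1+\gamma_j)/(E^2+(1+\gamma_j)^2)$ in the Hermitian case. It is at most $1$, and at least $2/5$ when $\gamma_j\leq1$. Consequently
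\begin{equation}
\E Z^2\leq CN^2 .
\label{Z2}
\end{equation}
For $k\geq2$, the sum $\sum_{j\neq1,k}X_j$ has mean at least $N/10$. By the Paley-Zygmund inequality, it exceeds $N/20$ with probability at least $c$. Together with Jensen's inequality for the upper bound, this gives $\E[Z^{1-q}|X_k]\asymp N^{1-q}$.

Taking $F=\sum_kw(k)^q$ in Eq. \ref{biased}, each site $k\geq2$ thus contributes an amount $\asymp\E X_k^q/N$ to $m_q$. The site $1$ contributes $O(1/N)$, which is absorbed by the others. For $\gamma\leq1$, integration of the Lorentzian gives $\E X^q\asymp\gamma^q$ if $q<1/2$, and $\E X^q\asymp\gamma^{1-q}$ if $q>1/2$. For $\gamma>1$, one has $X\leq1/\gamma$ always, and $X\geq1/(2\gamma)$ with probability at least $c$. This proves Eq. \ref{moments}.

Since $Y_q$ is monotone in $q$, the exponent at $q=1/2$ will follow by continuity.

\subsection{Realization of the frozen spectrum}

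Besides $\gamma_1=1$, we give the width $\gamma_*=N^{\alpha_*-1}$ to $\lceil N^{f_*}/\min(1,\gamma_*)\rceil=o(N)$ special sites, and the width $1/N$ to all the others.

\begin{theorem}
\label{th_ex}
The Hermitian cascade with these widths, Cauchy energies and $I=[-1,1]$ has the following properties.

(i) It belongs to the weak-coupling class with $\delta=1-f_*$, and $\tau(q)=\tau_{WW}(q)$ for all $q\geq1/2$.

(ii) For every $\eta>0$ there is $c>0$ such that, for large $N$, the mean number of eigenvectors in $I$ that do not satisfy
\begin{equation}
\max_kw_n(k)\geq c\qquad\text{and}\qquad\sum_k|\psi_n(k)|\geq cN^{1-a}
\label{mixed}
\end{equation}
is at most $\eta$ times the mean number of eigenvalues in $I$.

(iii) If $\alpha_*>1$, then Eq. \ref{main} fails for $q<1/2$ close to $1/2$, where $f_q=1-\delta$.

(iv) If $\lfloor N/4\rfloor$ of the widths $1/N$ are replaced by $N^{2a-1}$, then $\tau(q)=\tau_{WW}(q)$ for all $q>0$.
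\end{theorem}

We begin with (ii). By Eq. \ref{biased}, the mean number of eigenvalues in $I$ is of order $N$. By Eq. \ref{Z2} and the Cauchy-Schwarz inequality, it suffices to show that Eq. \ref{mixed} has probability close to $1$ for the variables $X_j$, uniformly in $E\in I$. Fix a large $t$.
\begin{itemize}
\item One has $Z\leq tN$ except with probability $1/t$.
\item Except with probability $e^{-ct}$, some site of width $1/N$ satisfies $|V_j-E|\leq t/N$, and hence $X_j\geq N/(1+t^2)$.
\item The number of special sites with $|V_j-E|\leq\gamma_*$ is binomial with mean $\asymp N^{f_*}$. It exceeds half its mean with probability tending to $1$, and each such site has $X_j\geq1/(2\gamma_*)$.
\end{itemize}
On the intersection of these events, the largest weight is at least $1/(t(1+t^2))$. The $\ell^1$ norm is at least $cN^{f_*}(tN\gamma_*)^{-1/2}=ct^{-1/2}N^{1-a}$. This proves (ii).

For (i), Lemma \ref{lem_mom} gives
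\begin{equation}
Y_q\asymp\begin{cases}
1+N^{f_*-\alpha_*q}&\text{for }1/2<q<1,\\
N^{1-2q}+N^{f_*-\alpha_*q}&\text{for }q<1/2,\ \alpha_*\geq1,\\
N^{1-2q}+N^{1+f_*-\alpha_*-(2-\alpha_*)q}&\text{for }q<1/2,\ \alpha_*<1.
\end{cases}
\label{Yex}
\end{equation}
For $q\geq1$, the bound on the largest weight and $Y_q\leq Y_1$ give $Y_q\asymp1$. Thus $\tau=\tau_{WW}$ for $q\geq1/2$.

To estimate $\epsilon_N$, note that Eq. \ref{current} and $\phi_N=-\phi_0$ imply, at any eigenvalue,
\begin{equation}
\prod_j\frac{V_j-E+i\gamma_j}{V_j-E-i\gamma_j}=-1 .
\end{equation}
For almost every $E$, this relation holds when $V_k-E$ is replaced by $\Sigma_k(E)$. If $k\neq1$, the factor $j=1$ has a bounded density on the unit circle and is independent of the factors $j\neq1,k$. The variable $(\Sigma_k+i\gamma_k)/(\Sigma_k-i\gamma_k)$ then has a bounded density too, so $\Prob(|\Sigma_k|>\kappa)\leq C\gamma_k$. Therefore
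\begin{equation}
\epsilon_N\leq\frac CN\sum_k\min(1,\gamma_k)\leq C'N^{f_*-1},
\end{equation}
which completes (i).

For (iii), Eq. \ref{Yex} and $f_*-\alpha_*/2>0$ show that $\tau(q)=\alpha_*q-f_*$ near $1/2$. There $f_q=f_*=1-\delta$, and $\tau(q)-\tau(1-q)=\alpha_*(2q-1)<2q-1$.

For (iv), the new widths exceed $1$ and add $N^{1-2aq}$ to Eq. \ref{Yex}. For $q<1/2$ this term dominates: the other exponents are affine in $q$, at most $1$ at $q=0$ and at most $1-a$ at $q=1/2$. For $1/2<q<1$ it is smaller than $N^{f_*-\alpha_*q}$, because $2a>\alpha_*$. The proof of (ii) is unchanged and covers $q\geq1$.

\subsection{Discussion}

Part (ii) is the Cizeau-Bouchaud behavior for typical individual eigenvectors in the bulk, not only for averaged moments. Part (iii) shows that the condition $f_q>1-\delta$ of Corollary \ref{cor_exp} cannot be replaced by $f_q\geq1-\delta$. Part (iv) shows that Corollary \ref{cor_levy} is false for unrestricted $A$. The whole predicted spectrum does occur in a model where a finite fraction of the sites have diverging widths, which is opposite to the regime of small broadening assumed in \cite{monthus}.

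When $\alpha_*\leq1$, Lemma \ref{lem_mom} also applies to the unitary cascade with the same widths. Together with Corollary \ref{cor_frozen}, this shows that the predicted $D(q)$ on $[1/2,1)$ occurs in the random-phase class if and only if $a\geq(3-\mu)/2$. At the endpoint, the bound $D(1/2)\leq\mu-1$ is attained.

\section{Spectra allowed by random phases}
\label{sec_all}

\begin{theorem}
\label{th_all}
Let $\tau$ be continuous and concave on $[0,1]$, with $\tau(0)=-1$, $\tau(1)=0$ and slopes in $[0,2]$. There is a sequence of deterministic matrices $U_0$ whose random-phase exponents equal $\tau(q)$ for all $0<q<1$ if and only if Eq. \ref{main} holds for all $0<q<1/2$.
\end{theorem}

Necessity follows from Theorem \ref{th_unit}. For the converse, the hypotheses say that $\Delta_q$ is concave, vanishes at $0$ and $1$, and has slopes in $[-1,1]$. In particular $0\leq\Delta_q\leq\hat q$.

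Let $Q_q=\E\sum_{n,k}w_n(k)^q$, which equals $N^{2-q}m_q$ for a matrix of size $N$. It is additive under direct sums. Let $\ell$ be a line that lies above $\Delta$ and touches it at an interior point. For each large integer $M$, we construct a unitary matrix of size at most $12M$ such that
\begin{equation}
cM^{2-q-\ell(q)}\leq Q_q\leq CM^{2-q-\Delta_q}\qquad\text{for }0<q<1,\ q\neq1/2 .
\label{block}
\end{equation}
In both cases below, $0\leq g\leq1$ and $0\leq b\leq1/2$.

(i) {\it Increasing line $\ell(q)=b+gq$.} Take one cascade of size $M$ with $\gamma_1=1$. Give the width $M^{-g}$ to $\lceil M^{1-b}/4\rceil$ other sites, and the width $1/M$ to the rest. Lemma \ref{lem_mom} gives
\begin{equation}
Q_q\asymp M^{2-q}\left(M^{-b-g\hat q}+M^{-\hat q}\right).
\end{equation}
The lower bound follows from $\hat q\leq q$. The upper bound follows from $\Delta_q\leq\hat q$ and $\Delta_q\leq\Delta_{\hat q}\leq\ell(\hat q)$. This is the only place where Eq. \ref{main} is used.

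(ii) {\it Non-increasing line $\ell(q)=b+g(1-q)$.} Put
\begin{equation}
M_1=\lceil M^{1-g}\rceil,\qquad M_2=\lceil\min(M^{1-b},M^{1-g})\rceil,\qquad r=\lceil M^{1-b}/M_2\rceil .
\end{equation}
Then $rM_2\asymp M^{1-b}$ and $rM_1\leq3M$. Take the direct sum of $r$ cascades of size $4M_1$. Each has $M_2$ widths equal to $1$, and the others equal to $1/(4M_1)$. Lemma \ref{lem_mom} gives
\begin{equation}
Q_q\asymp rM_2M_1^{1-q}+rM_1\,M_1^{1-q-\hat q}.
\end{equation}
The first term is of order $M^{2-q-\ell(q)}$. The second is at most $CM^{2-q-\hat q}$, since $1-q-\hat q\geq0$. This proves Eq. \ref{block}.

Now enumerate the rationals $q_1,q_2,\dots$ of $(0,1)\setminus\{1/2\}$, and choose a touching line at each. For fixed $K$, take $M=\lfloor N/(12K)\rfloor$ and form the direct sum of the first $K$ constructions. Complete it to size $N$ with an identity block, which adds at most $N\leq N^{2-q-\Delta_q}$ to $Q_q$. By Eq. \ref{block}, the exponents at $q_1,\dots,q_K$ converge to the required values as $N\to\infty$. Letting $K$ grow slowly enough with $N$ gives convergence at every $q_i$. The monotonicity of $Y_q$ and the continuity of $\tau$ extend it to all $0<q<1$.

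\section{Conclusions}
\label{sec_concl}

In the three classes of section \ref{sec_model}, the small weights of the eigenstates impose a lower bound on their fractal dimensions. The branch $\tau(q)=2aq-1$ forces $D(q)\geq2(1-a)$ for $1/2<q<1$. No choice of correlations among the L\'evy off-diagonal elements can therefore produce the Wigner-Weisskopf spectrum in the bulk. Its frozen part $q\geq1/2$ can nevertheless be reproduced exactly, with typical eigenstates of the Cizeau-Bouchaud type, by a solvable model whose small weights are smaller. For random phases, the inequality describes completely which normalized spectra with slopes in $[0,2]$ are possible on $0<q<1$.

The bounds concern disorder-averaged moments of order less than one and, for random phases, the mean entropy. They show that two branches of the prediction are incompatible, without computing the true spectrum of the L\'evy-GRP model. We have not treated lattice Anderson models with box-distributed energies, and our solvable examples break time-reversal symmetry. It would be interesting to remove these two restrictions.

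\end{document}
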